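\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title[Recursive minimax estimation by orthogonalization]
{Recursive minimax estimation for noncausal descriptor systems by
orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of Zhuk's theorem on recursive minimax state
estimation for linear time-varying difference descriptor equations. No rank or
regularity condition is imposed. The Gram--Schmidt process, applied to the block
columns of the stacked system, produces the recursions of the estimator. The
estimate and its error are then the midpoint and the half-length of the image of
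a Euclidean ball under a linear function. Dynamic programming and convex
analysis are not needed. A singular two-dimensional example is worked out.
\end{abstract}

\maketitle

\section{Introduction}

Models of electrical networks, constrained mechanisms and economies often
combine dynamic equations with algebraic ones, and so take the form of
descriptor systems~\cite{dai}. If the coefficient matrices are singular or
rectangular, the inputs need not determine the trajectory, and part of the state
may remain unknown even after the measurements are taken into account.

Filters of Kalman type for descriptor systems were obtained
in~\cite{ncd,itc}. For ordinary systems whose disturbances have bounded energy,
Bertsekas and Rhodes~\cite{br} showed that the states compatible with the
measurements form an ellipsoid which can be updated recursively.
Zhuk~\cite[Theorem~1]{z07} solved this problem for arbitrary discrete-time
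descriptor systems. His theorem identifies the directions in which the
worst-case error is finite, and gives the estimate and its exact error in those
directions.

The proof in~\cite{z07} uses Bellman's method and the conjugate-function formula
for support functions. It also needs a backward sweep and two further inductions
to relate the recursion to the pseudoinverse of the stacked system. The shortest
proof known to us is the later one in~\cite[Theorem~1]{z10}. It rests on a
proposition about support functions in Hilbert space, on a dynamic programming
lemma for the Bellman function, and on the formula for the support function of a
degenerate ellipsoid, quoted from convex analysis.

In this paper we prove the full theorem by orthogonal projection alone. The
observation is that the matrices $W_k$ and vectors $r_k$ of the estimator are
\[
  W_k=B_k'B_k,\qquad r_k=B_k'Y,
\]
where $B_k$ are the orthogonalized block columns of the stacked system and $Y$
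is the vector of weighted measurements. The states are eliminated in the same
order as in dynamic programming, but we work with the factors $B_k$ instead of
quadratic functions. This has three advantages. The calculation of the Bellman
function is replaced by one linear identity, \eqref{eq:key} below. There is no
need to show that a singular quadratic function is convex or attains its
minimum. Finally, the error is computed on a round ball instead of a possibly
unbounded ellipsoid.

The ingredients are classical. Filtering was written as one stacked regression
in~\cite{dh}, and Paige and Saunders~\cite{ps} solved this regression by
orthogonal factorization. Their method is the closest to ours;
Toledo~\cite{tol} extends it to rectangular coefficients and detects states that
are not observable. For ordinary systems, the corresponding block elimination
with invertible pivots is presented in~\cite{cpw}. Isolating one block of
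unknowns by projecting out the others is the device of Frisch and
Waugh~\cite{fw}. Error bounds from a section of a ball go back at least
to~\cite{gw}, and this step, like our argument for the directions of infinite
error, has a counterpart in~\cite[Proposition~1]{z10}. What we add is the use of
these tools to obtain Zhuk's pseudoinverse recursions, finiteness criterion and
error formula together, whatever the ranks.

\section{Minimax estimation problem}

Let the state $x_k\in\mathbb R^n$ and the measurements $y_k\in\mathbb R^p$
satisfy
\begin{gather}
  F_0x_0=q,\qquad F_{k+1}x_{k+1}-C_kx_k=f_k,\label{eq:state}\\
  y_k=H_kx_k+g_k,\qquad k=0,1,\dots,\label{eq:obs}
\end{gather}
with arbitrary $m\times n$ matrices $F_k,C_k$ and $p\times n$ matrices $H_k$. At
time $N\ge0$, all that is known about $q,f_k,g_k$ is the
bound\footnote{We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner
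product and norm, $E$ for the identity matrix, $B'$ for the transpose of $B$,
and $B^+$ for its Moore--Penrose pseudoinverse.}
\begin{equation}\label{eq:bound}
  (Sq,q)+\sum_{k=0}^{N-1}(S_kf_k,f_k)+\sum_{k=0}^{N}(R_kg_k,g_k)\le1,
\end{equation}
where the weights $S,S_k,R_k$ are symmetric and positive definite. Given
$y_0,\dots,y_N$, each sequence $\{x_k\}_0^N$ determines $q,f_k,g_k$ through
\eqref{eq:state}--\eqref{eq:obs}. The sequences for which \eqref{eq:bound} holds
form the \emph{a-posteriori set} $\mathscr G^N_y$. The measurements come from
the model, so this set contains the true trajectory and is not empty.

\begin{defn}[\cite{z07}]
The \emph{minimax a-posteriori error} in the direction $\ell\in\mathbb R^n$ is
\[
  \hat\sigma(\ell,N)=\inf_{\{\tilde x_k\}\in\mathscr G^N_y}\
  \sup_{\{x_k\}\in\mathscr G^N_y}|(\ell,x_N)-(\ell,\tilde x_N)|.
\]
A number $\widehat{(\ell,x_N)}$ is a \emph{minimax a-posteriori estimate} if
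\[
  \sup_{\{x_k\}\in\mathscr G^N_y}|(\ell,x_N)-\widehat{(\ell,x_N)}|
  =\hat\sigma(\ell,N).
\]
The \emph{index of causality} is
$I_N=\dim\{\ell:\hat\sigma(\ell,N)<+\infty\}$.
\end{defn}

The estimator starts from
\[
  Q_0=F_0'SF_0+H_0'R_0H_0,\qquad r_0=H_0'R_0y_0,\qquad \alpha_0=(R_0y_0,y_0).
\]
With $W_k=Q_k+C_k'S_kC_k$, it continues for $k\ge1$ by
\begin{align}
  Q_k&=H_k'R_kH_k+F_k'\bigl[S_{k-1}
       -S_{k-1}C_{k-1}W_{k-1}^+C_{k-1}'S_{k-1}\bigr]F_k,\label{eq:Q}\\
  r_k&=H_k'R_ky_k+F_k'S_{k-1}C_{k-1}W_{k-1}^+r_{k-1},\label{eq:r}\\
  \alpha_k&=\alpha_{k-1}+(R_ky_k,y_k)-(W_{k-1}^+r_{k-1},r_{k-1}).
  \label{eq:alpha}
\end{align}
Put $\hat x_N=Q_N^+r_N$ and $\beta_N=1-\alpha_N+(Q_N^+r_N,r_N)$. We can now
state the theorem; the proofs are in the Appendix.

\begin{thm}[minimax recursive estimation, \cite{z07}]\label{t:main}
Let $N\ge0$ and $\ell\in\mathbb R^n$. The error $\hat\sigma(\ell,N)$ is finite
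if and only if $Q_N^+Q_N\ell=\ell$. In that case
\begin{equation}\label{eq:main}
  \widehat{(\ell,x_N)}=(\ell,Q_N^+r_N),\qquad
  \hat\sigma(\ell,N)=\beta_N^{1/2}(Q_N^+\ell,\ell)^{1/2}.
\end{equation}
\end{thm}

The two consequences drawn from it in~\cite{z07} also follow from our argument.

\begin{cor}\label{c:index}
$I_N=\operatorname{rank}Q_N$.
\end{cor}

\begin{cor}[minimax observer]\label{c:obs}
The final states $x_N$ of the sequences in $\mathscr G^N_y$ fill the set
\begin{equation}\label{eq:ell}
  X_N=\{x:(Q_N(x-\hat x_N),x-\hat x_N)\le\beta_N\}.
\end{equation}
If $Q_N$ is nonsingular, then
\[
  \min_{\tilde x\in X_N}\max_{x\in X_N}\|x-\tilde x\|^2
  =\beta_N/\lambda_{\min}(Q_N),
\]
and the minimum is attained at $\hat x_N$. Otherwise
$\sup_{x\in X_N}\|x-\tilde x\|=+\infty$ for every $\tilde x$.
\end{cor}

\begin{rem}
In~\cite{z07} the value $\alpha_0$ is printed with an extra term $(Sg,g)$. The
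appendix of that paper shows that $g$ is the nominal value of $F_0x_0$. It is
zero for the bound~\eqref{eq:bound}, and the term is absent in~\cite{z10}. Our
proof also covers the bound with $(S(q-g),q-g)$ in place of $(Sq,q)$. The first
block of the vector $Y$ below then becomes $S^{1/2}g$, which adds $(Sg,g)$ to
$\alpha_0$ and $F_0'Sg$ to $r_0$.
\end{rem}

\section{Example}

Take $n=2$, $m=p=1$, $N=1$, unit weights and $y_0=y_1=1$. With $e_1=(1,0)'$ and
$e=(1,1)'$, let $F_0=C_0=H_0=e_1'$ and $F_1=H_1=e'$. The column
$(q,f_0,-g_0,-g_1)'$ equals $A_0x_0+A_1x_1-Y$, where
\[
  A_0=(1,-1,1,0)'\,e_1',\qquad A_1=(0,1,0,1)'\,e',\qquad Y=(0,0,1,1)'.
\]
Removing from the columns of $A_1$ their components along $(1,-1,1,0)'$ leaves
$B_1=(\frac13,\frac23,\frac13,1)'\,e'$. Thus $B_1'B_1=\frac53ee'$ and
$B_1'Y=\frac43e$. The recursions \eqref{eq:Q}--\eqref{eq:alpha} pass through the
singular matrix $W_0=3e_1e_1'$ and give the same values:
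\[
  Q_1=\tfrac53ee',\qquad r_1=\tfrac43e,\qquad \alpha_1=\tfrac53.
\]
Hence $Q_1^+=\frac3{20}ee'$, $\beta_1=\frac25$ and $I_1=1$. The sum of the
coordinates of $x_1$ has estimate $\frac45$ and error $\frac{\sqrt6}5$, while
each coordinate separately has infinite error.

\appendix
\section{Proofs}

We use only the following textbook properties of the pseudoinverse~\cite{alb}.
For any matrix $B$, the orthogonal projector onto its column space is
$B(B'B)^+B'$. For symmetric $Q$, the matrix $Q^+$ is symmetric, $QQ^+=Q^+Q$, and
$E-Q^+Q$ is the orthogonal projector onto the null space of $Q$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
The matrix $C_N$ affects none of $\mathscr G^N_y$, $Q_N$, $r_N$, $\alpha_N$. We
therefore take $C_N=0$, so that $W_N=Q_N$. We also write $S_{-1}=S$. Stack the
vectors
\[
  S^{1/2}F_0x_0,\quad
  S_k^{1/2}(F_{k+1}x_{k+1}-C_kx_k)\ \ (k<N),\quad
  R_k^{1/2}(H_kx_k-y_k)\ \ (k\le N)
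\]
into one column, and write it as $v-Y$, where
\[
  v=A_0x_0+\dots+A_Nx_N
\]
and $Y$ does not depend on $\{x_k\}$. Then $\mathscr G^N_y$ is given by
$\|v-Y\|\le1$. From the blocks we read off $\|Y\|^2=\sum_0^N(R_ky_k,y_k)$ and
\begin{equation}\label{eq:gram}
\begin{aligned}
  A_k'A_k&=F_k'S_{k-1}F_k+H_k'R_kH_k+C_k'S_kC_k,&\quad A_k'Y&=H_k'R_ky_k,\\
  A_k'A_{k-1}&=-F_k'S_{k-1}C_{k-1},& A_k'A_j&=0\quad(j<k-1).
\end{aligned}
\end{equation}
Let $L_k$ be the span of the columns of $A_0,\dots,A_k$, with $L_{-1}=\{0\}$,
and let $\Pi_k$ be the orthogonal projector onto $L_k$. Put
\[
  B_k=A_k-\Pi_{k-1}A_k.
\]
The columns of $B_k$ span the orthogonal complement of $L_{k-1}$ in $L_k$. The
next lemma, proved below, says that the estimator computes this
orthogonalization.

\begin{lem}\label{l:gs}
For $0\le k\le N$ we have $B_k'B_k=B_k'A_k=W_k$ and $B_k'Y=r_k$. Moreover,
$\|Y-\Pi_NY\|^2=1-\beta_N$.
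\end{lem}

By Pythagoras' theorem, as $\{x_k\}$ runs through $\mathscr G^N_y$, the vector
$v$ runs through the whole ball
\[
  \{v\in L_N:\|v-\Pi_NY\|^2\le\beta_N\}.
\]
In particular $\beta_N\ge0$. Since $B_N'A_k=0$ for $k<N$, we also have
$B_N'v=Q_Nx_N$.

Suppose that $Q_N^+Q_N\ell=\ell$, and put $b=B_NQ_N^+\ell\in L_N$. Then
\[
  (b,v)=(\ell,x_N),\qquad (b,\Pi_NY)=(b,Y)=(\ell,Q_N^+r_N),\qquad
  \|b\|^2=(Q_N^+\ell,\ell).
\]
The function $v\mapsto(b,v)$ maps the ball onto the segment with midpoint
$(b,\Pi_NY)$ and half-length $\beta_N^{1/2}\|b\|$. This segment is thus the set
of values of $(\ell,x_N)$ on $\mathscr G^N_y$. The greatest distance from a
number to the points of a segment is the half-length plus the distance from that
number to the midpoint. This gives~\eqref{eq:main}.

Suppose instead that $d=\ell-Q_N^+Q_N\ell\ne0$. Then $(\ell,d)=\|d\|^2>0$ and
$\|B_Nd\|^2=(Q_Nd,d)=0$. Hence $A_Nd\in L_{N-1}$, that is,
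\[
  A_0d_0+\dots+A_{N-1}d_{N-1}+A_Nd=0
\]
for some vectors $d_k$. Adding a multiple of $(d_0,\dots,d_{N-1},d)$ to a
sequence in $\mathscr G^N_y$ does not change $v$, so the sequence stays in
$\mathscr G^N_y$. Therefore $(\ell,x_N)$ takes every real value on
$\mathscr G^N_y$, and $\hat\sigma(\ell,N)=+\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gs}]
Because the columns of $B_k$ span the orthogonal complement of $L_{k-1}$ in
$L_k$, we have $B_k'B_k=B_k'A_k$ and
\begin{equation}\label{eq:proj}
  \Pi_k=\Pi_{k-1}+B_k(B_k'B_k)^+B_k'.
\end{equation}
We prove $B_k'A_k=W_k$ and $B_k'Y=r_k$ by induction. For $k=0$ this is the first
line of~\eqref{eq:gram}, as $B_0=A_0$. Let $k\ge1$. The second line
of~\eqref{eq:gram} gives $A_k'\Pi_{k-2}=0$, and so
$A_k'B_{k-1}=A_k'A_{k-1}=-F_k'S_{k-1}C_{k-1}$. By \eqref{eq:proj} for $k-1$ and
the induction hypothesis,
\begin{equation}\label{eq:key}
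  B_k'=A_k'-A_k'\Pi_{k-1}=A_k'+F_k'S_{k-1}C_{k-1}W_{k-1}^+B_{k-1}'.
\end{equation}
Multiply \eqref{eq:key} on the right by $A_k$ and by $Y$, and compare with
\eqref{eq:Q} and~\eqref{eq:r}:
\begin{align*}
  B_k'A_k&=A_k'A_k-F_k'S_{k-1}C_{k-1}W_{k-1}^+C_{k-1}'S_{k-1}F_k=W_k,\\
  B_k'Y&=H_k'R_ky_k+F_k'S_{k-1}C_{k-1}W_{k-1}^+r_{k-1}=r_k.
\end{align*}
This completes the induction. Summing \eqref{eq:proj} now gives
$\Pi_N=\sum_0^NB_kW_k^+B_k'$, so by~\eqref{eq:alpha}
\[
  \|Y-\Pi_NY\|^2=\sum_{k=0}^N\bigl[(R_ky_k,y_k)-(W_k^+r_k,r_k)\bigr]
  =\alpha_N-(Q_N^+r_N,r_N)=1-\beta_N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:index}]
The solutions of $Q_N^+Q_N\ell=\ell$ form the orthogonal complement of the null
space of $Q_N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:obs}]
A vector $x$ ends a sequence in $\mathscr G^N_y$ exactly when $A_Nx-Y$ is within
distance $1$ of $L_{N-1}$. By \eqref{eq:proj} and Lemma~\ref{l:gs},
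\[
  (E-\Pi_{N-1})(A_Nx-Y)=B_N(x-\hat x_N)-(Y-\Pi_NY).
\]
The two terms on the right are orthogonal, and their squared norms are
$(Q_N(x-\hat x_N),x-\hat x_N)$ and $1-\beta_N$. This proves~\eqref{eq:ell}.

If $Q_N=B_N'B_N$ is singular, $X_N$ contains a line. Otherwise $X_N$ is an
ellipsoid, or a point, with centre $\hat x_N$ and longest semiaxis
$a=(\beta_N/\lambda_{\min}(Q_N))^{1/2}$. All its points lie within distance $a$
of $\hat x_N$, and any $\tilde x$ is at distance at least $a$ from one end of a
longest axis.
\end{proof}

\end{document}
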